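\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newcommand{\nf}{\operatorname{nf}}
\newcommand{\inv}{\operatorname{inv}}
\begin{document}
\title{Crossovers and hidden identities for bi-decomposable random permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random permutation of $n$ elements is bi-decomposable if both it and its inverse are Luce-decomposable. This property is expressed by quadratic equations, each corresponding to a crossover of two permutations. We ask how much of the associated log-linear model the crossovers fail to see. We show that the Markov degree of the model is $n^{\Theta(n^3)}$. The degree of the equations needed to describe its closure and the algebraic degree of its maximum likelihood estimate are also $n^{\Theta(n^3)}$. On the other hand, for $n\geq 16$, crossovers connect any two samples with the same sufficient statistic once a single extra copy of every permutation is added to both.
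\end{abstract}

\section{Introduction}
Three tasks show how complicated a log-linear model is.

$(i)$ \emph{Testing.} An exact test of fit can be carried out by a random walk on the samples which have the observed sufficient statistic \cite{DS}. The Markov degree of the model is the number of observations that the walk must be able to replace in one step.

$(ii)$ \emph{Recognising.} The limits of distributions in the model are described by polynomial equations, and one would like these to have low degree.

$(iii)$ \emph{Fitting.} The maximum likelihood estimate consists of algebraic numbers. In the best case they are rational.

For random permutations, all three tasks are easy in the $L$-decomposable model of Critchlow, Fligner and Verducci \cite{CFV}. Its Markov degree is two (Csisz\'ar \cite{Cs2}, see also Sturmfels and Welker \cite{SW}), its equations are conditional independence relations, and its estimate is rational. The moves are \emph{crossovers}: two permutations which have the same set of first $k$ elements exchange their remaining parts. For the quasi-independence model, Yamaguchi, Ogawa and Takemura \cite{YOT} proved that the Markov degree is three, as conjectured by Diaconis and Eriksson \cite{DE}.

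Between these two models lies the bi-decomposable model of Csisz\'ar \cite{Cs1}, in which the permutation and its inverse are both $L$-decomposable. It has only $d_n=\sum_{i<n}i^2$ free parameters, and it comes with two kinds of crossovers, one for the permutations and one for their inverses. Numerical evidence reported in \cite{Cs1} suggested that every bi-decomposable distribution is a limit of strictly positive ones. Csisz\'ar \cite{Cs2} later disproved this, and gave partial results on the Markov basis. Thus positivity forces some hidden identities. How complicated can these be, and how much positivity does it take for the crossovers to account for them? We are not aware of an earlier answer to either question.

We show that the hidden identities are as complicated as the number of parameters permits, up to a constant in the exponent: each of the three tasks has degree $n^{\Theta(n^3)}$. In particular, there are two samples of size at least $(n!)^{cn^2}$, with no permutation in common, which share their sufficient statistic with each other and with no third sample. Yet very little positivity is needed to remove the obstacle. If $n\geq16$, then any two samples with the same sufficient statistic, in both of which every permutation occurs, are connected by crossovers alone.

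The closest results of this kind concern contingency tables. De Loera and Onn \cite{DO} showed that Markov bases of three-way tables are arbitrarily complicated, and Kr\'al', Norine and Pangr\'ac \cite{KNP} obtained lower bounds for binary graph models from isolated pairs of samples. Allowing entries equal to $-1$, which amounts to adding one observation to each cell, is an idea used by Bunea and Besag \cite{BB}. Our main outside tools are the ill-conditioned $0$--$1$ matrices of Alon and V\~u \cite{AV} and the Steinitz lemma \cite{GS}.

Section 2 introduces moves and crossovers. Section 3 determines the three degrees: in Section 3.1 we reduce the problem to finding a suitable face of the model, and in Sections 3.2 and 3.3 we construct this face. Section 4 shows what crossovers can do with borrowed observations. Section 5 lists what remains open, and the lemmas are proved in Section 6.

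\section{Moves and crossovers}
Let $\Omega$ be a finite set, and let $K\subset\mathbb R^\Omega$ be a subspace which is spanned by integer vectors and contains the constants. The model $\mathcal P^+(K)$ consists of the strictly positive distributions $p$ with $\log p\in K$.

A \emph{table} is a vector $z\in\mathbb Z^\Omega$, and a \emph{sample} is a nonnegative table. We write $[\omega]$ for the sample consisting of the single observation $\omega$, $z^+$ and $z^-$ for the positive and negative parts of $z$, and $\|\cdot\|$ for the $\ell_1$-norm. For a sample $u$, put $p^u=\prod_\omega p(\omega)^{u(\omega)}$.

A \emph{move} is a table orthogonal to $K$. Its \emph{degree} is $\|z^+\|=\|z^-\|$. Two samples are in the same \emph{fibre}, that is, they have the same sufficient statistic, if they differ by a move. A set of moves is a \emph{Markov basis} if any two samples in a fibre can be joined, through samples, by adding and subtracting its elements.

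We use two standard facts. A distribution $p$ is in the closure $cl(\mathcal P^+(K))$ if and only if $p^{z^+}=p^{z^-}$ for all moves $z$, and it is enough to check this for a Markov basis \cite{DS,GMS}. For every sample $u\neq0$, the closure contains exactly one $\hat p$ such that $\|u\|\hat p-u$ is orthogonal to $K$, and this is the maximum likelihood estimate \cite[Chapter 4]{La}.

\begin{defi}
The \emph{Markov degree} $\mu(K)$ is the least $D$ such that the moves of degree at most $D$ form a Markov basis. Let $\delta(K)$ be the least $D$ such that $cl(\mathcal P^+(K))$ is the set of distributions satisfying some system of polynomial equations of degree at most $D$. Let $\alpha(K)$ be the supremum, over all nonzero samples, of the degree $[\mathbb Q(\hat p):\mathbb Q]$.
\end{defi}

By the first fact, $\delta(K)\leq\mu(K)$.

Now let $\Omega=S_n$ with $n\geq4$. As in \cite{Cs1}, we write $\{i:j\}=\{i,\ldots,j\}$ and $\pi\{1:k\}=\{\pi(1),\ldots,\pi(k)\}$, and we picture $\pi$ as $n$ rooks on a chessboard, the rook of row $i$ standing in column $\pi(i)$. Indicators are denoted by $\chi$. The \emph{heights} of $\pi$ are
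\[ r_{k\ell}(\pi)=|\{i\leq k:\ \pi(i)\leq \ell\}|,\qquad 0\leq k,\ell\leq n .\]
Let $H$ be spanned by all functions of the form
\begin{equation}\label{H}
f(r_{k-1,\ell-1},\,r_{k-1,\ell},\,r_{k,\ell-1},\,r_{k\ell}),\qquad 1\leq k,\ell\leq n,
\end{equation}
and let $H_S\subset H$ be spanned by all functions $f(r_{k\ell})$. These are the spaces generated by the bold and by the thin cross-sections of \cite{Cs1}. It is proved there that $\mathcal P^+(H)$ is the family of strictly positive bi-decomposable distributions, and that $\dim H=d_n+1$. The submodel $\mathcal P^+(H_S)$ is called bi$_S$-decomposable.

\begin{defi}
Suppose that $\pi_{11}\{1:k\}=\pi_{22}\{1:k\}$. Let $\pi_{ij}$ agree with $\pi_{ii}$ on $\{1:k\}$ and with $\pi_{jj}$ on $\{k+1:n\}$. The table
\[ [\pi_{12}]+[\pi_{21}]-[\pi_{11}]-[\pi_{22}] \]
is a \emph{row crossover}. Inverting all four permutations gives a \emph{column crossover}. A \emph{walk} is a finite sequence of tables in which consecutive terms differ by a crossover of either kind.
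\end{defi}

A distribution, positive or not, is bi-decomposable if and only if $p^{z^+}=p^{z^-}$ for every crossover $z$. Indeed, for row crossovers these equations say that the first $k$ and the last $n-k$ elements are independent, given the set of the first $k$.

For $C\subset\{1:n\}$, $x\notin C$ and a table $z$, let $\phi_{x,C}(z)$ be the sum of $z(\pi)$ over those $\pi$ with $\pi\{1:|C|\}=C$ and $\pi(|C|+1)=x$. The vector $\phi$ is the sufficient statistic of the $L$-decomposable model. Row crossovers preserve $\phi$, and the function \eqref{H} depends only on $\pi\{1:k-1\}$ and $\pi(k)$. By symmetry, all crossovers are therefore moves of $H$. We shall need the following known result.

\begin{prop}[\cite{Cs2}; {\cite[Theorem 4.3]{SW}}]\label{row}
Two samples with the same $\phi$ can be joined by row crossovers through samples.
\end{prop}

\begin{example}
Here is a small instance of the phenomenon found in \cite{Cs2}. For $n=4$, every $p\in\mathcal P^+(H)$ satisfies
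\[ p(1324)\,p(1432)\,p(3241)\,p(4213)=p(1342)\,p(1423)\,p(3214)\,p(4231). \]
Indeed, each of these permutations has one rook in each quarter of the board. This rook determines the heights in its quarter, and every square is occupied equally often on the two sides. (This is one of the quartics of the binary four-cycle \cite{GMS}.) No nonzero crossover applies to two of the permutations on the left. So the uniform distribution on these four is bi-decomposable, but it violates the identity.
\end{example}

\section{Hidden identities}
The main result of this section is the following.

\begin{thm}\label{large}
Let $K=H$ or $K=H_S$, and let $c=10^{-5}$. For all sufficiently large $n$, each of $\mu(K)$, $\delta(K)$ and $\alpha(K)$ lies between $n^{cn^3}$ and $n^{n^3}$. Moreover, for some $D>n^{cn^3}$,
\begin{enumerate}
\item there is a fibre consisting of exactly two samples, which have size $D$ and disjoint supports;
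\item there is a bi-decomposable distribution outside $cl(\mathcal P^+(K))$ which satisfies every polynomial equation of degree less than $D$ valid on $\mathcal P^+(K)$.
\end{enumerate}
\end{thm}

For the lower bound, we find a set of permutations which carries, up to multiples, only one move. This move consists of order $n^2$ consecutive stages. Each stage uses of order $n$ parameters, and every second stage multiplies the entries by $n^{\Theta(n)}$. The board has only $n^2$ squares, so the same squares have to serve many stages. We achieve this by using them at different heights.

\subsection{Faces}
A nonempty set $\Omega'\subset\Omega$ is a \emph{face} of $K$ if it is the zero set of a nonnegative $f\in K$. The moves supported in $\Omega'$ are the moves of the restricted space $K|_{\Omega'}$.

A face of $K|_{\Omega'}$ is again a face of $K$: extend its defining function to an element of $K$, and add a large multiple of $f$. We may thus build a face by imposing conditions one after the other. Each condition must be the vanishing of an element of $K$ which is nonnegative wherever the earlier conditions hold. Note also that a face of $H_S$ is a face of $H$.

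\begin{lem}\label{rankone}
Suppose that the moves supported in a face $\Omega'$ are the integer multiples of one move $z$, of degree $D\geq2$. Then the following hold.
\begin{enumerate}
\item The set $\{z^+,z^-\}$ is a fibre.
\item The uniform distribution on the support of $z^+$ is not in $cl(\mathcal P^+(K))$, but it satisfies every polynomial equation of degree less than $D$ valid on $\mathcal P^+(K)$. Hence $\delta(K)\geq D$.
\item $\alpha(K)\geq D-1$.
\end{enumerate}
\end{lem}

The upper bounds come from general estimates. The first is the usual bound by circuits, compare \cite[Chapter 4]{St}.

\begin{lem}\label{upper}
Suppose that $K$ has dimension $d$ and is spanned by $0$--$1$ vectors, at most $s$ of which are nonzero at any one point. Then
\[ \mu(K)\leq|\Omega|(d+1)s^{d/2},\qquad \alpha(K)\leq s^d .\]
\end{lem}

\subsection{Lattice paths on the chessboard}
Let $n\geq4N$, and let $\xi=\xi_1\ldots\xi_{2N}$ be a word with $N$ ones and $N$ zeros. Put $U_i=\xi_1+\cdots+\xi_i$ and $U_0=\xi_0=0$. Define the involution $\pi_\xi\in S_n$ as follows. It exchanges $N+i$ with $U_i$ if $\xi_i=1$, it exchanges $N+i$ with $3N+i-U_i$ if $\xi_i=0$, and it fixes every $k>4N$. The central block $\{N+1:3N\}^2$ then contains no rooks, and its heights are
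\[ r_{N+i,N+j}=U_i+U_j .\]
In this way any two letters of the word interact in the centre of the board.

\begin{lem}\label{paths}
The permutations $\pi_\xi$ form a face of $H_S$. On this face, $H_S$ contains every function $f(U_i+U_j)$, and $H$ is contained in the span of the functions $f(U_i+U_j,\xi_i,\xi_j)$, where $0\leq i,j\leq2N$.
\end{lem}

We now let a part of the word store a counter $t$, which raises the heights, and let the rest store binary variables $\zeta_s$. Let $A$ be a finite set, partitioned into classes $A_0,A_1,A_2,A_3$. Define the \emph{offset} of $s\in A$ by
\[ o_s(t)=0,\quad \lfloor t/2\rfloor,\quad \lceil t/2\rceil,\quad t
\qquad\text{for $s$ in $A_0$, $A_1$, $A_2$, $A_3$ respectively.}\]

\begin{lem}\label{layers}
Let $m\geq1$ and $n\geq4(|A|+2m+1)$. Then $H_S$ has a face which can be identified with the set of all $(t,\zeta)\in\{0:2m+1\}\times\{0,1\}^A$, and on which both $H$ and $H_S$ restrict to the space $M$ spanned by all functions
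\begin{equation}\label{M}
f(t),\qquad f(t)\,\zeta_s,\qquad f\bigl(o_s(t)+o_{s'}(t)\bigr)\,\zeta_s\zeta_{s'}\quad(s\neq s').
\end{equation}
\end{lem}

The rounding in the offsets is essential. An interaction between $A_0$ and $A_1$ has the same parameter for $t=2\nu$ and $t=2\nu+1$, while an interaction between $A_0$ and $A_2$ has the same parameter for $t=2\nu+1$ and $t=2\nu+2$. This ties all values of the counter together.

\subsection{Linear relations as moves}
Fix $m\geq3$, nonzero vectors $c_1,\ldots,c_I\in\{0,1\}^m$, and nonempty sets $Z_1,\ldots,Z_J\subset\{0:m-1\}$. Repetitions are allowed. Let $e_0,e_1,\ldots$ be a basis of another vector space. For $0\leq t\leq2m+1$ put
\[ \tau_t(0)=m\lceil t/2\rceil,\qquad \tau_t(k)=m\lfloor t/2\rfloor+k\quad(1\leq k<m),\qquad
\eta_{tj}=\sum_{k\in Z_j}e_{\tau_t(k)} .\]
Call a nonempty set $E$ of triples $(i,t,j)$ \emph{admissible} if
\begin{itemize}
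\item[(a)] for each $(t,j)$, the vectors $c_i$ with $(i,t,j)\in E$ are linearly independent;
\item[(b)] for each $i$, the vectors $\eta_{tj}$ with $(i,t,j)\in E$ are linearly independent.
\end{itemize}
The sign pattern in the next proposition is a twofold version of the Lawrence lifting \cite[Chapter 7]{St}.

\begin{prop}\label{tensor}
Let $E$ be admissible and $n\geq4(4m+I+J+1)$. Then $H_S$ has a face which can be identified with $E\times\{0,1\}^2$, and on which the moves, of $H$ as well as of $H_S$, are exactly the tables
\begin{equation}\label{signs}
z_{itj}^{bb'}=(-1)^{b+b'}\lambda_{itj}
\end{equation}
with $\lambda\in\mathbb Z^E$ and
\begin{equation}\label{relation}
\sum_{(i,t,j)\in E}\lambda_{itj}\;c_i\otimes\eta_{tj}=0 .
\end{equation}
\end{prop}

\begin{proof}
We apply Lemma \ref{layers} with $2m+I+J$ binary variables. Put $x_1,\ldots,x_m$ and $g_1,\ldots,g_I$ into class $A_0$, put $y_1,\ldots,y_{m-1}$ into $A_1$, put $y_0$ into $A_2$, and put $h_1,\ldots,h_J$ into $A_3$. The space $M$ contains all polynomials of degree at most two in these variables. It also contains $\chi\{t=t_0\}g_ih_j$ and $\chi\{t=t_0\}x_kh_j$, since here the two offsets add up to $t$.

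Impose the following conditions in turn:
\begin{enumerate}
\item $(\sum_ig_i-1)^2=0$ and $(\sum_jh_j-1)^2=0$;
\item $\chi\{t=t_0\}g_ih_j=0$ for $(i,t_0,j)\notin E$;
\item $g_ix_k=0$ if $c_i(k)=0$, and $h_jy_k=0$ if $k\notin Z_j$;
\item $\|x\|\bigl(\sum_i\|c_i\|g_i-\|x\|\bigr)=0$ and $\|y\|\bigl(\sum_j|Z_j|h_j-\|y\|\bigr)=0$.
\end{enumerate}
Each left-hand side is in $M$ and is nonnegative under the preceding conditions, so we get a face. The first two conditions say that $(g,t,h)$ encodes a triple $(i,t,j)\in E$. The last two say that $x=bc_i$ and that $y$ is $b'$ times the indicator vector of $Z_j$, with $b,b'\in\{0,1\}$. This identifies the face with $E\times\{0,1\}^2$.

Put $Y=\sum_ky_ke_{\tau_t(k)}$, so that $Y=b'\eta_{tj}$ on the face. For $0\leq k<m$, the coordinate of $Y$ with index $m\nu+k$ is $\chi\{o_{y_k}(t)=\nu\}y_k$. Hence the coordinates of $g_iY$ are in $M$. Also, the coordinates of $x\otimes Y$ have the same span as those generators \eqref{M} which contain both an $x$-variable and a $y$-variable.

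Let $z$ be a move on the face. Its orthogonality to the coordinates of $\chi\{t=t_0\}h_jx$ and $g_iY$, and to $\chi\{t=t_0\}g_ih_j$, gives
\[ \sum_i(z_{itj}^{10}+z_{itj}^{11})c_i=0,\qquad
\sum_{t,j}(z_{itj}^{01}+z_{itj}^{11})\eta_{tj}=0,\qquad
\sum_{b,b'}z_{itj}^{bb'}=0, \]
where only triples in $E$ occur. By (a) and (b), $z$ has the form \eqref{signs}.

Now take any table of the form \eqref{signs}. A generator which does not contain both an $x$-variable and a $y$-variable depends, for fixed $(i,t,j)$, on at most one of $b$ and $b'$. So it is orthogonal to the table. Since $x\otimes Y=bb'\,c_i\otimes\eta_{tj}$, orthogonality to the remaining generators is precisely \eqref{relation}.
\end{proof}

\begin{remark}
Take $J=I$, $Z_j=\{0\}$ and $E=\{(i,0,i):1\leq i\leq I\}$. Then \eqref{relation} reads $\sum_i\lambda_ic_i=0$. Thus the moves of an arbitrary log-linear model with a $0$--$1$ design matrix reappear, as $(\lambda,-\lambda,-\lambda,\lambda)$, on a face of the bi-decomposable model, with $n$ linear in the number of rows and columns of the matrix. This is a counterpart for permutations of the universality found in \cite{DO}.
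\end{remark}

\begin{proof}[Proof of Theorem \ref{large}]
Both $H$ and $H_S$ are spanned by the indicators of the atoms of $n^2$ partitions of $S_n$, and have dimension at most $d_n+1\leq n^3/3$. Lemma \ref{upper} with $s=n^2$ gives
\begin{equation}\label{upperbounds}
\delta(K)\leq\mu(K)\leq n^{(1/3+o(1))n^3},\qquad \alpha(K)\leq n^{2n^3/3}.
\end{equation}

For the lower bounds put $m=\lfloor(n-12)/28\rfloor$, $I=m+2$ and $J=2m$, so that $n\geq4(4m+I+J+1)$.

Alon and V\~u \cite{AV} proved that the largest absolute value of an entry in the inverse of an invertible $m\times m$ matrix of zeros and ones is $m^{(1/2+o(1))m}$. Take an extremal matrix, with columns $c_1,\ldots,c_m$. Permuting rows and columns, we may assume that the extremal entry $\gamma$ of the inverse is in position $(m,1)$. If $c_{m+1}$ is the first unit vector, then
\[ c_{m+1}-\gamma c_m\in\operatorname{Span}(c_1,\ldots,c_{m-1}). \]
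As $|\gamma|>1$, the $0$--$1$ vectors $c_m$ and $c_{m+1}$ are distinct, hence linearly independent. Changing the first coordinate of $c_m$ gives a nonzero $0$--$1$ vector $c_{m+2}=c_m\pm c_{m+1}$.

Let the $Z_j$ be the $2m$ sets $\{k\}$ and $\{k,k+1\}$, taken modulo $m$, and put $T=m^2$. For $t=2\nu$ we have $\tau_t(k)=m\nu+k$ for all $k$. For $t=2\nu+1$, the set $\{m-1,0\}$ is mapped to $\{m\nu+m-1,m\nu+m\}$. Therefore each of the vectors $e_\tau$ $(1\leq\tau\leq T)$ and $e_\tau+e_{\tau+1}$ $(1\leq\tau<T)$ equals $\eta_{tj}$ for some $(t,j)$. Fix one such pair for each of them.

For odd $\tau$ put $q_\tau=c_m$ and $I_\tau=\{1:m-1\}$. For even $\tau$ put $q_\tau=c_{m+1}$ and $I_\tau=\{m+2\}$. Let $E$ consist of the triples belonging to the tensors
\begin{gather*}
q_0\otimes e_1,\qquad q_\tau\otimes(e_\tau+e_{\tau+1})\quad(1\leq\tau<T),\qquad q_T\otimes e_T,\\
c_i\otimes e_\tau\quad(1\leq\tau\leq T,\ i\in I_\tau).
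\end{gather*}
The vectors $c_i$, $i\in I_\tau$, together with either one of $c_m$ and $c_{m+1}$, are linearly independent. This gives (a). For fixed $i$, the second factors have disjoint supports. This gives (b).

Denote the coefficients of the tensors in the first line by $\lambda_0,\ldots,\lambda_T$, and those in the second line by $\lambda_{\tau i}$. Relation \eqref{relation} becomes
\[ \lambda_{\tau-1}q_{\tau-1}+\lambda_\tau q_\tau+\sum_{i\in I_\tau}\lambda_{\tau i}c_i=0,\qquad 1\leq\tau\leq T. \]
Given $\lambda_{\tau-1}$, the $\tau$th equation has exactly one solution. In it, $\lambda_\tau=-\gamma\lambda_{\tau-1}$ if $\tau$ is odd, and $\lambda_\tau=\pm\lambda_{\tau-1}$ if $\tau$ is even. So the rational solutions form a line, parametrised by $\lambda_0$.

By Proposition \ref{tensor}, the moves on our face are the integer multiples of a single move. For this move $\lambda_0$ is a nonzero integer, so its degree satisfies
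\[ D\geq|\lambda_T|\geq|\gamma|^{m^2/2}=m^{(1/4+o(1))m^3}=n^{(1/87808+o(1))n^3}. \]
Thus $D-1>n^{cn^3}$ for large $n$, and Lemma \ref{rankone} gives the lower bounds and both statements. The distribution provided by that lemma is bi-decomposable, because the crossover equations hold on $\mathcal P^+(K)$ and have degree $2<D$.
\end{proof}

\section{Borrowing observations}
By Theorem \ref{large}, there are fibres in which no move of moderate degree can be applied at all. We now show that the crossovers can carry out every move, if they may use some extra observations which are returned at the end. The loan does not depend on the sample size.

\begin{thm}\label{loan}
Let $u$ and $v$ be samples in the same fibre of $H$.
\begin{enumerate}
\item There is a walk from $u$ to $v$ in which every table $z$ has $\|z^-\|\leq3n^6-2$.
\item If $w$ is a sample with $\phi_{x,C}(w)\geq3n^6$ for all $(x,C)$, then there is a walk through samples from $u+w$ to $v+w$.
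\item If $n\geq16$, then $w$ may be taken to consist of one copy of each permutation. Equivalently, there is a walk from $u$ to $v$ in which no entry falls below $-1$.
\end{enumerate}
\end{thm}

The proof rests on a normal form of small norm. Recall that $k$ is a descent of $\pi$ if $\pi(k)>\pi(k+1)$, and let $\inv(\pi)$ be the number of inversions. Call $\pi$ \emph{reduced} if neither $\pi$ nor $\pi^{-1}$ has two descents $k,k'$ with $k'\geq k+2$.

Suppose that $\pi$ has two such descents. Let $\pi_1$ and $\pi_2$ arise by exchanging the two elements at one of them, and $\pi_3$ by doing so at both. Then
\begin{equation}\label{straight}
[\pi_1]+[\pi_2]-[\pi_3]-[\pi]\ \text{ is a crossover, and }\ \inv(\pi_i)<\inv(\pi)\ \text{ for } i=1,2,3.
\end{equation}
The same can be done with a column crossover if $\pi^{-1}$ has two such descents. Hence every $[\pi]$ can be joined by a walk to a table supported on reduced permutations. Counting terms would bound the norm of this table only by $3^{\inv(\pi)}$, but almost everything cancels.

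\begin{lem}\label{normal}
There are $d_n+1$ reduced permutations, and no nonzero move of $H$ is supported on them. Consequently, every table $z$ differs by a move from exactly one table $\nf(z)$ supported on reduced permutations, and $\nf$ is additive. For every $\pi$,
\[ \|\nf[\pi]\|\leq4n^3 .\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{loan}]
Put $R=4n^3$. We first claim that there is a walk from $[\pi]$ to $\nf[\pi]$ whose tables have norm at most $R(2\inv(\pi)+1)$, which is at most $Rn^2$. This is trivial if $\pi$ is reduced. Otherwise, step to $[\pi_1]+[\pi_2]-[\pi_3]$ by \eqref{straight}, and bring the three terms to normal form one after the other. While one of them is being treated, the other two have norm at most $R$ each. The claim follows by induction on $\inv(\pi)$.

Write $u=\sum_i[\pi_i]$ and $v=\sum_i[\pi_i']$. The vectors $\nf[\pi_i]-\nf[\pi_i']$ have norm at most $2R$, and they add up to $\nf(u-v)=0$. Each has coordinate sum zero, so they lie in a space of dimension $d_n$. The Steinitz lemma, in the form proved in \cite{GS}, says that in any $d$-dimensional normed space, vectors of norm at most $1$ with sum zero can be ordered so that all partial sums have norm at most $d$. We may therefore assume that
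\[ P_i=\sum_{j\leq i}\bigl(\nf[\pi_j]-\nf[\pi_j']\bigr)\quad\text{satisfies}\quad\|P_i\|\leq2Rd_n\quad\text{for all }i. \]
The tables
\[ z_i=\sum_{j\leq i}[\pi_j']+\sum_{j>i}[\pi_j]+P_i \]
start at $u$ and end at $v$. To get from $z_{i-1}$ to $z_i$, first turn $[\pi_i]$ into $\nf[\pi_i]$. Then rewrite $P_{i-1}+\nf[\pi_i]$ as $P_i+\nf[\pi_i']$, and turn $\nf[\pi_i']$ into $[\pi_i']$ by the reversed walk. Every table on the way is the sum of a sample, one of $P_{i-1}$ and $P_i$, and a table of norm at most $Rn^2$. The norm of its negative part is thus at most
\[ R(2d_n+n^2)=\tfrac13(8n^6+4n^4)\leq3n^6-2 .\]
This proves the first statement.

For the second, regard $(x,C)$ as an arrow from $C$ to $C\cup\{x\}$. Permutations are the paths from $\emptyset$ to $\{1:n\}$ in this acyclic graph, and $\phi(y)$ is an integer flow for every table $y$. If $\phi(y)\geq0$, the flow decomposes into paths, so there is a sample $\overline y$ with $\phi(\overline y)=\phi(y)$. If $y$ is itself a sample, we take $\overline y=y$.

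Let $z$ and $z+\kappa$ be consecutive tables of the walk above. All coordinates of $\phi(z+w)$ are at least $2$, so $y=z+w-\kappa^-$ has $\phi(y)\geq0$. Consider the samples
\[ \overline{z+w},\qquad \overline y+\kappa^-,\qquad \overline y+\kappa^+,\qquad \overline{z+\kappa+w}. \]
The middle two differ by the crossover $\kappa$. The first two have the same $\phi$, and so do the last two, so Proposition \ref{row} joins them through samples. Concatenating these pieces gives the required walk.

Finally, if $w$ contains each permutation once, then
\[ \phi_{x,C}(w)=|C|!\,(n-1-|C|)!\geq\lfloor\tfrac{n-1}2\rfloor!\,\lceil\tfrac{n-1}2\rceil!\,. \]
For $n=16$ the right-hand side is $7!\,8!=203212800>3\cdot16^6$. Each further increase of $n$ multiplies it by at least $8$, and multiplies $3n^6$ by less than $2$.
\end{proof}

\section{Discussion}
The two theorems give opposite verdicts on exact testing of bi-decomposability. A full Markov basis is out of reach for large $n$, since it must contain moves whose degree exceeds every fixed power of the number $n!$ of cells. The moves suggested directly by the conditional independence relations are nevertheless enough, provided that the walk may run a small debt. Theorem \ref{large} also makes quantitative the observation in \cite{Cs1} that the estimate seems to have no explicit form.

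Some questions are left open. We have not determined the constant in the exponent of the Markov degree, which our proof places between $1/87808$ and $1/3$. We have not shown that entries of $-1$ suffice for $n\leq15$, where only the first two parts of Theorem \ref{loan} apply. We have also said nothing about the mixing time of a random walk by crossovers.

\section{Proofs}

\begin{proof}[Proof of Lemma \ref{rankone}]
Let $\Omega'$ be the zero set of $0\leq f\in K$. A sample in the fibre of $z^+$ is orthogonal to $f$, hence supported in $\Omega'$. So it equals $z^+-kz$ for an integer $k$, and nonnegativity forces $k\in\{0,1\}$.

The uniform distribution on the support of $z^+$ has $p^{z^+}>0=p^{z^-}$, so it is not in the closure. Let $P$ be a polynomial of degree less than $D$ which vanishes on $\mathcal P^+(K)$. Multiplying its terms by powers of $\sum_\omega p(\omega)$, we may assume that it is homogeneous of degree $D-1$. Then $P(e^{g-\theta f})=0$ for all $g\in K$ and all real $\theta$. Let $P'$ consist of those terms of $P$ which involve only variables from $\Omega'$. Letting $\theta\to\infty$, we get $P'(e^g)=0$ for all $g\in K$.

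The monomials of $P'$ correspond to samples $u$ of size $D-1$ on $\Omega'$, and no two of these differ by a move. So the functions $g\mapsto e^{(u,g)}$ are distinct characters of $K$, and they are linearly independent. Thus $P'=0$, and $P$ vanishes at every distribution supported in $\Omega'$.

For the last statement, let $X=(X_\omega:\omega\in\Omega')$ and $Q(X)=X^{z^+}-X^{z^-}$. The entries of $z$ have no common divisor, so the binomial $Q$ is irreducible. The polynomial $Q(X+\theta z)$ is its image under a linear automorphism of $\mathbb Q[X,\theta]$, hence it is irreducible too. Its coefficient of $\theta^{D-1}$ is $\sum_\omega X_\omega\,\partial_\omega Q(z)$. This is nonzero, because $\partial_\omega Q(z)\neq0$ whenever $z(\omega)\neq0$.

By Hilbert's irreducibility theorem \cite[Chapter 3]{Se}, there is a vector $u$ of positive integers such that $Q(u+\theta z)$ is irreducible in $\mathbb Q[\theta]$ and keeps its degree in $\theta$, which is at least $D-1$. Regard $u$ as a sample. Its estimate $\hat p$ is orthogonal to $f$, hence supported in $\Omega'$, and therefore $\|u\|\hat p=u+\theta z$ for some real $\theta$. As $\hat p$ is in the closure, $Q(u+\theta z)=0$. So $\theta\in\mathbb Q(\hat p)$ has degree at least $D-1$.
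\end{proof}

\begin{proof}[Proof of Lemma \ref{upper}]
Choose a basis of $K$ among the given vectors, and make it the rows of a matrix. By Hadamard's inequality, its $d\times d$ minors have absolute value at most $s^{d/2}$. A circuit is a nonzero move with minimal support whose entries have no common divisor. It has at most $d+1$ nonzero entries, and by Cramer's rule each has absolute value at most $s^{d/2}$.

Let $z=v-u$ be a move, where $u$ and $v$ are samples. Consider the cone of real vectors orthogonal to $K$ whose nonzero entries have the same signs as the corresponding entries of $z$. Its extreme rays are spanned by circuits. By Carath\'eodory's theorem, $z=\sum_i\theta_iz_i$ with $\theta_i\geq0$ and at most $|\Omega|$ circuits $z_i$ of the cone. Hence $z=\sum_i\lfloor\theta_i\rfloor z_i+z'$, where $z'$ is a move in the cone of norm at most $|\Omega|(d+1)s^{d/2}$. Adding these moves to $u$ one at a time, we stay coordinatewise between $u$ and $v$. This proves the bound on $\mu(K)$.

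Let $\hat p$ be the estimate for a sample $u$, and let $\Omega'$ be its support. Since $K|_{\Omega'}$ is closed, it contains $\log\hat p|_{\Omega'}$. Choose $f_1,\ldots,f_{d'}$ among the given vectors so that their restrictions form a basis of $K|_{\Omega'}$. Then $\hat p(\omega)=\prod_j\theta_j^{f_j(\omega)}$ on $\Omega'$ with positive $\theta_j$, and
\[ \sum_{\omega\in\Omega'}f_i(\omega)\prod_j\theta_j^{f_j(\omega)}=\frac{(f_i,u)}{\|u\|},\qquad 1\leq i\leq d'. \]
These equations have rational coefficients and degree at most $s$. At our solution, the Jacobian is the positive definite matrix $\bigl(\sum_\omega\hat p(\omega)f_i(\omega)f_j(\omega)\bigr)$ times an invertible diagonal matrix. By B\'ezout's theorem there are at most $s^{d'}$ nonsingular complex solutions, and the automorphisms of $\mathbb C$ permute them. So $\mathbb Q(\theta_1,\ldots,\theta_{d'})$, which contains $\mathbb Q(\hat p)$, has degree at most $s^d$.
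\end{proof}

\begin{proof}[Proof of Lemma \ref{paths}]
The indicator
\[ \chi\{\pi(k)=\ell\}=r_{k\ell}-r_{k-1,\ell}-r_{k,\ell-1}+r_{k-1,\ell-1} \]
is in $H_S$, so forbidding squares of the board defines a face. First require $\pi(k)=k$ for all $k>4N$. All heights with $\max(k,\ell)\geq4N$ become constant, so we may assume that $n=4N$.

Divide the rows and the columns into bands of widths $N$, $2N$, $N$, and forbid the central block and the four corner blocks. Four arms remain, each containing $N$ rooks. With $U_i=r_{N+i,N}$ and $U_j'=r_{N,N+j}$ we have $r_{N+i,N+j}=U_i+U_j'$.

Next require that $\chi\{r_{N+i,N+i}\text{ is odd}\}=0$ for $0\leq i\leq 2N$. The sequences $U$ and $U'$ start at zero and have increments $0$ or $1$, so this says that $U=U'$.

For $0\leq i\leq2N$ and $0\leq\ell\leq N$ we now have
\begin{equation}\label{arms}
r_{N+i,\ell}\leq\min(U_i,\ell),\qquad r_{N+i,3N+\ell}\leq N+U_i+\min(i-U_i,\ell),
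\end{equation}
and the same with rows and columns interchanged. In each inequality both sides are functions of a single height, so we may require equality. This says that the rooks in each arm stand in increasing position. What remains is exactly the set of the $\pi_\xi$.

On this face $f(U_i+U_j)=f(r_{N+i,N+j})$ is in $H_S$. Finally, consider the four heights in \eqref{H}. For a square in a corner block they are constant. For a square of an arm, lying in row or column $N+i$ of the middle band, they are determined by $(U_i,\xi_i)$ through \eqref{arms}; this is the case $j=0$ of the statement. For the central square $(N+i,N+j)$ they are determined by $(U_i+U_j,\xi_i,\xi_j)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{layers}]
Put $N=|A|+2m+1$. Write $t=2\nu+\epsilon$ with $0\leq\nu\leq m$ and $\epsilon\in\{0,1\}$. Let $W$ be the word of $\nu$ ones followed by $m-\nu$ zeros. Let $B_a$ be the concatenation, in a fixed order, of the two-letter words $(\zeta_s,1-\zeta_s)$ for $s\in A_a$. With a bar denoting the exchange of zeros and ones, encode $(t,\zeta)$ by
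\[ \xi=B_0\;W\;B_1\;\epsilon\;B_2\;W\;B_3\;\overline W\;\overline\epsilon\;\overline W. \]
This word has $N$ ones and $N$ zeros.

The words of this form are singled out by conditions of the types $\xi_i=\xi_j$, $\xi_i\neq\xi_j$ and $\xi_i\geq\xi_{i+1}$. The indicator that such a condition fails is a quadratic polynomial in the $U_i$. Since $2U_iU_j=(U_i+U_j)^2-U_i^2-U_j^2$, Lemma \ref{paths} shows that it is the restriction of an element of $H_S$. So these words form a face.

If the pair belonging to $s$ occupies the positions $i(s)$ and $i(s)+1$, then
\[ U_{i(s)}=k_s+o_s(t)+\zeta_s,\qquad U_{i(s)+1}=k_s+o_s(t)+1 \]
with a constant $k_s$. At positions outside the pairs, $(U_i,\xi_i)$ depends only on $t$. If $i$ and $j$ lie in the pairs of two different elements $s$ and $s'$, then $(U_i+U_j,\xi_i,\xi_j)$ is determined by $(o_s(t)+o_{s'}(t),\zeta_s,\zeta_{s'})$. Otherwise it is determined by $t$ and at most one $\zeta_s$. By Lemma \ref{paths}, the restriction of $H$ is contained in $M$.

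It remains to find the generators \eqref{M} in the restriction of $H_S$. Write $\Delta f(a)=f(a+1)-f(a)$, and note that every function on the integers is of the form $\Delta f$, and also of the form $\Delta^2f$.

At the position $j$ just before the first $\overline W$ we have $U_j=|A|+t$. This gives all functions of $t$. Next, $U_{i(s)}+U_j=a+\zeta_s$, where $a$ is a strictly increasing function of $t$. The identity $f(a+\zeta_s)=f(a)+\Delta f(a)\zeta_s$ then gives all generators of the second type. Lastly, $U_{i(s)}+U_{i(s')}=a+\zeta_s+\zeta_{s'}$ with $a=k_s+k_{s'}+o_s(t)+o_{s'}(t)$, and
\[ f(a+\zeta_s+\zeta_{s'})=f(a)+\Delta f(a)(\zeta_s+\zeta_{s'})+\Delta^2f(a)\zeta_s\zeta_{s'} \]
gives all generators of the third type.
\end{proof}

\begin{proof}[Proof of Lemma \ref{normal}]
Let $\pi$ be reduced and different from the identity. Suppose that it has two descents, so that $\pi(k-1)>\pi(k)>\pi(k+1)$ for some $k$, and put $\ell=\pi(k)$. Then $\pi^{-1}$ has a descent smaller than $\ell$ and a descent at least $\ell$, so its descents are $\ell-1$ and $\ell$. The same argument applies to the inverse. Hence either $\pi$ and $\pi^{-1}$ have one descent each, or they have two each, on the two sides of a common rook.

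In the first case cut the board at the two descents. In the second, remove the row and the column of the common rook. We get four rectangles. Let $a$, $b$ and $c$ be the numbers of rooks in the upper left, upper right and lower left one. The descents force $b,c\geq1$. Since $\pi$ increases on the upper and on the lower rows, and $\pi^{-1}$ increases on the left and on the right columns, $\pi$ is one of
\begin{align*}
\sigma_{abc}&=(1,\ldots,a,\ \ a+c+1,\ldots,a+c+b,\ \ a+1,\ldots,a+c,\ \ \ldots),\\
\sigma'_{abc}&=(1,\ldots,a,\ \ a+c+2,\ldots,a+c+b+1,\ \ a+c+1,\ \ a+1,\ldots,a+c,\ \ \ldots),
\end{align*}
where the omitted final elements are fixed points. All of these are reduced; the $\sigma_{abc}$ are the well-known bigrassmannian permutations. With the identity, their number is $1+\binom{n+1}3+\binom n3=d_n+1$.

For $a\geq0$ and $b,c\geq1$, define
\begin{align*}
G_{abc}&=\chi\{\pi(k)=\ell,\ r_{k\ell}=a+1\}, & k&=a+b+1,\quad \ell=a+c+1,\\
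F_{abc}&=\chi\{\pi(k)>\ell,\ \pi^{-1}(\ell)>k,\ r_{k\ell}=a\}, & k&=a+b,\quad \ell=a+c,
\end{align*}
and let these be zero if $(k,\ell)$ is off the board. Both are of the form \eqref{H}.

The function $G_{abc}$ indicates a rook with $a$ rooks to its upper left, $b$ to its upper right and $c$ to its lower left. Such a rook is the middle one of a decreasing triple. Hence $\sum_{a,b,c}G_{abc}\leq n-2$, and on the reduced permutations $G_{abc}$ is the indicator of $\sigma'_{abc}$.

The squares $(k,\ell)$ with $\pi(k)>\ell$ and $\pi^{-1}(\ell)>k$ correspond to the inversions of $\pi$, so $\sum_{a,b,c}F_{abc}\leq\binom n2$. For $\sigma_{a'b'c'}$ these squares form the rectangle $\{a'+1:a'+b'\}\times\{a'+1:a'+c'\}$, on which the height is $a'$. Thus $F_{abc}(\sigma_{a'b'c'})=\chi\{a=a',\,b\leq b',\,c\leq c'\}$. It follows that on the set consisting of the identity and all $\sigma_{a'b'c'}$, the function
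\[ F^*_{abc}=F_{abc}-F_{a,b+1,c}-F_{a,b,c+1}+F_{a,b+1,c+1} \]
is the indicator of $\sigma_{abc}$.

Now let $y$ be supported on reduced permutations and differ from a table $z$ by a move. Write $y=y_0+y_1+y_2$ for its parts on the identity, on the $\sigma_{abc}$ and on the $\sigma'_{abc}$. Then
\[ y_2(\sigma'_{abc})=(G_{abc},z),\qquad y_1(\sigma_{abc})=(F^*_{abc},z-y_2), \]
and $y_0$ is determined by the fact that $y$ and $z$ have the same coordinate sum. For $z=0$ this gives $y=0$, so no nonzero move is supported on reduced permutations. Existence of $\nf(z)$ follows from \eqref{straight}, and uniqueness and additivity are then immediate.

For $z=[\pi]$ the same formulas give
\[ \|y_2\|\leq n-2,\qquad \|y_1\|\leq4\tbinom n2(n-1),\qquad \|y_0\|\leq1+\|y_1\|+\|y_2\|. \]
Altogether $\|y\|\leq4n(n-1)^2+2n-3\leq4n^3$.
\end{proof}

\end{document}
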